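# A Moment Recursion based Global Algorithm for Nonconvex Complex Quadratic Programs with Single Exponential Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the worst-case complexity of nonconvex complex quadratic programs (CQP) with modulus and argument constraints. Lu, Liu, and Zhou proved that their branch-and-bound algorithm finds an $\epsilon$-optimal solution within a number of iterations of order up to $\epsilon^{-n}$. We first derive a sparse recursion for the moments of the objective function over the feasible set. We then use it in a deterministic global algorithm that needs $D\,\mathrm{poly}(n)\,\delta^{-1/2}$ operations, up to logarithmic factors. Here $\delta$ is the relative tolerance and $D$ depends only on the types of the constraints: $D=4^n$ for unit-modulus and virtual beamforming problems, $D=6^n$ for radar code design, and $D\le15^n$ for all interval constraints. No convexity or nondegeneracy is assumed. We also improve the bound for high-order PSK detection, and prove that no branching rule gives the earlier algorithm a comparable guarantee.

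## I. Introduction

We are interested in the problem

$$
\begin{aligned}
\min_{\mathbf x\in\mathbb C^n}\ \ &F(\mathbf x)=\tfrac12\mathbf x^\dagger\mathbf Q\mathbf x+\mathrm{Re}(\mathbf c^\dagger\mathbf x)\\
\text{s.t.}\ \ &|x_i|\in\mathcal B_i,\quad \arg(x_i)\in\mathcal A_i,\quad i=1,\dots,n,
\end{aligned}\tag{CQP}
$$

where

- $\mathbf Q$ is Hermitian and $\mathbf c\in\mathbb C^n$;
- $\mathcal B_i=[\ell_i,u_i]$ with $0\le\ell_i\le u_i$; and
- $\mathcal A_i$ is a finite set, a closed interval, or the full circle $[0,2\pi]$.

Problem (CQP) covers MIMO detection, unimodular radar code design, and virtual beamforming [1], and it is NP-hard [2]. A feasible point is *$\epsilon$-optimal* if its value exceeds the optimal value $\nu^*$ by at most $\epsilon$.

Lu, Liu, and Zhou [1] introduced an enhanced semidefinite relaxation (ECSDR) and a branch-and-bound algorithm based on it, called ECSDR-BB. Their main result [1, Theorem 3] bounds the number of iterations by a product. Each finite $\mathcal A_i$ contributes the factor $|\mathcal A_i|$, and each nondegenerate interval among the $\mathcal A_i$ and $\mathcal B_i$ contributes a factor of order $\epsilon^{-1/2}$. Tighter relaxations were later given in [3], and an exact sum-of-squares level for roots of unity in [4].

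Several general methods also apply. Let $\delta$ be the tolerance relative to the size of the data (see Section II).

Higher-order bounds [5], or fast matrix multiplication on a grid [6], lower the exponent of $1/\delta$, but it remains proportional to $n$. The preprint [7] gives the bound $2^{O(L/\sqrt{\log(2+L/B)})}$ for constraint systems of total width $L$ and maximal width $B$. This may be the best choice at coarse tolerances. For $\delta\le 1/n$, however, a grid has $L=\Omega(n\log n)$, and the bound exceeds $C^n$ for every constant $C$.

Real algebraic geometry gives time $2^{O(n)}$ times a polynomial in the input length and $\log(1/\delta)$ [8]. The sharpest explicit bit bounds that we know are randomized, assume regular critical points, and are quadratic in the number of complex critical points [9]. A generic unit-modulus instance has $\binom{2n}{n}$ such points, which gives $16^{n-o(n)}$. Numerical homotopy has cost nearly linear in the Bézout number, but the bounds in [10], [11] are averages over random or randomly perturbed systems.

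Our aim is to remove $n$ from the exponent of the tolerance, deterministically and on every instance, while keeping the base of the exponential small. We make two contributions.

- *A Moment Recursion for Problem (CQP).* We compute the first $K$ moments of a slightly perturbed objective in $O(Dn^3K)$ operations (Theorem 1). The key step is a list of four functionals on a circle that is closed under integration by parts.
- *A Single Exponential Global Algorithm.* We find an $\epsilon$-optimal solution in $\tilde O(Dn^{4.5}\delta^{-1/2})$ operations (Theorem 2). The up to $2n$ factors $\epsilon^{-1/2}$ of [1, Theorem 3] thus become one. For unit-modulus problems the bit complexity is $4^n/\delta$ times a polynomial. To our knowledge, this is the smallest worst-case bound at inverse polynomial tolerances.

We build on two known ideas. Estimating an optimum from moments of the objective is due to Barvinok [12] and Lasserre [13]. Slot and Laurent [14] proved the rate $O(\log^2K/K^2)$, of which our Proposition 2 uses a variant, and noted that the moments can be expensive to compute. Closing a family of integrals under differentiation is the basis of the holonomic gradient method [15]. The closest precedent for our recursion is that of Koyama and Takemura [16] for Gaussian integrals over the faces of an orthant. Our treatment of circles was suggested by the differential and contiguity relations for hyperplane arrangements [17].

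Throughout, $\mathsf i$ is the imaginary unit, and $\tilde O$ hides logarithmic factors. For a linear functional $\varphi$ on polynomials and an operator $T$, we write $\varphi T$ for $f\mapsto\varphi(Tf)$. A polynomial acts as an operator by multiplication. An *operation* is a real arithmetic operation, a comparison, or an evaluation of an elementary function. Bit complexity is treated separately.

## II. Problem Setting and Three Applications

Let $\mathcal S_i=\{re^{\mathsf i\theta}: r\in\mathcal B_i,\ \theta\in\mathcal A_i\}$, so that the feasible set is $\mathcal S=\prod_i\mathcal S_i$. Define

$$
\Gamma=\sum_{i,j}|Q_{ij}|u_iu_j+\sum_i|c_i|u_i,\qquad \delta=\min\{\epsilon/\Gamma,\ 1/2\}.
$$

The case $\Gamma=0$ is trivial, and any upper bound may replace $\Gamma$. We delete the variables with $u_i=0$, scale the others so that $u_i=1$, and divide $F$ by $\Gamma$. It then suffices to find a $\delta$-optimal solution, and on the unit polydisc

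$$
|F(\mathbf x)|\le1,\qquad |F(\mathbf x)-F(\mathbf x')|\le\|\mathbf x-\mathbf x'\|_\infty. \tag{1}
$$

Let $M$ be the largest cardinality of a finite $\mathcal A_i$, with $M=1$ if there is none. Put $D=\prod_i d_i$, where $d_i$ is given by the following table.

| $\mathcal A_i$ | $\ell_i=u_i$ | $\ell_i<u_i$ |
|---|---|---|
| finite, with $M_i$ elements | $M_i$ | $3M_i$ |
| full circle | $4$ | $9$ (or $5$ if $\ell_i=0$) |
| shorter interval | $6$ | $15$ |

For the three applications in [1], the bounds compare as follows. We omit polynomial factors in $n$ and logarithmic factors.

■ **Unimodular radar code design.** The moduli are fixed and the $\mathcal A_i$ are intervals. The bound of order $\delta^{-n/2}$ becomes $6^n\delta^{-1/2}$.

■ **Virtual beamforming design.** The sets $\mathcal S_i$ are discs. Since $F$ is concave, they may be replaced by their boundary circles. The bound of order $\delta^{-n}$ becomes $4^n\delta^{-1/2}$.

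■ **MIMO detection.** With $M$-PSK symbols, $D=M^n$ equals the bound of [1]. Theorem 3 improves it when $M$ is large.

## III. A Moment Recursion for Problem (CQP)

We first treat one variable, then pass to products, and finally turn the moments into a lower bound.

### A. Closed Lists of Functionals

Identify $\mathbb C$ with $\mathbb R^2$ through $z=y_1+\mathsf iy_2$. For $\mathbf v\in\mathbb C^2$ let $\partial_{\mathbf v}=v_1\partial_1+v_2\partial_2$, and put

$$
\partial=\tfrac12(\partial_1-\mathsf i\partial_2),\qquad \bar\partial=\tfrac12(\partial_1+\mathsf i\partial_2),\qquad E=y_1\partial_1+y_2\partial_2=z\partial+\bar z\bar\partial .
$$

**Definition 1 (Closed List).** Let $\varphi_1,\dots,\varphi_d$ be linear functionals on $\mathbb C[y_1,y_2]$, with integer weights $0\le w_1\le\dots\le w_d\le2$ and subspaces $V_s\subseteq\mathbb C^2$. The list is *closed* if the following hold for every $s$.

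- **(P1)** For $\mathbf v\in V_s$, $\varphi_s\partial_{\mathbf v}$ is a linear combination of the $\varphi_t$ with $w_t\le w_s-1$.
- **(P2)** For every linear form $a$ vanishing on $V_s$, $\varphi_sa$ is a linear combination of the $\varphi_t$ with $w_t\le w_s+1$ and of functionals $\varphi_t\partial_{\mathbf v}$ with $w_t\le w_s$.
- **(P3)** $\varphi_s(E+w_s)$ is a linear combination of the $\varphi_t$ with $t<s$ and of functionals $\varphi_t\partial_{\mathbf v}$ and $\varphi_t\partial_{\mathbf v}\partial_{\mathbf v'}$ with $w_t\le w_s$.

In (P2) and (P3) the directions $\mathbf v,\mathbf v'\in\mathbb C^2$ are arbitrary.

For an integral over a flat face, $V_s$ is the tangent space. A circle has no fixed tangent direction, and we use the complex directions $(1,\pm\mathsf i)$ instead. This gives the next proposition, proved in Appendix A.

**Proposition 1.** *Each $\mathcal S_i$ has an explicit closed list of length $d_i$, in which every relation has $O(1)$ terms. Integration over $\mathcal S_i$, with respect to counting measure, length, or area, is a positive multiple of a sum of members of the list. Each $V_s$ is $\{0\}$, $\mathbb C^2$, or a line spanned by a real vector or by $(1,\pm\mathsf i)$.*

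### B. The Recursion

Let $\mathbf y\in\mathbb R^{2n}$ collect the real and imaginary parts of $\mathbf x$. A *state* $\mathbf s=(s_1,\dots,s_n)$ selects one member of each list, so there are $D$ states. Define

$$
\Phi_{\mathbf s}=\bigotimes_i\varphi_{s_i},\qquad w(\mathbf s)=\sum_iw_{s_i},\qquad V_{\mathbf s}=\bigoplus_iV_{s_i}\subseteq\mathbb C^{2n}.
$$

**Theorem 1.** *Let $G(\mathbf y)=\frac12\mathbf y^{\mathsf T}\mathbf H\mathbf y+\mathbf b^{\mathsf T}\mathbf y+g_0$ with $\mathbf H$ symmetric, and let $P_k=G^k/k!$. Suppose that the bilinear form $\mathbf v^{\mathsf T}\mathbf H\mathbf v'$ is nondegenerate on every $V_{\mathbf s}$. Then, for $K\ge n$, all numbers $\Phi_{\mathbf s}(P_k)$ with $k\le K$ can be computed in $O(Dn^3K)$ operations.*

The proof is in Appendix B. It solves only linear systems of size $2n$, never one of size $D$, and this is why the cost is linear in $D$.

### C. A Lower Bound with a Prescribed Gap

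A small deterministic perturbation of $F$ enforces the hypothesis of Theorem 1. A Chebyshev polynomial then locates the optimal value from the moments; see Appendix C. Write $\nu(\mathcal S)=\min_{\mathcal S}F$.

**Proposition 2.** *Assume (1), and let $\mathcal S$ be any product of sets of the above types in the unit polydisc. For $\xi\in(0,1/2]$, put*

$$
h=\xi/4,\qquad K=\left\lceil h^{-1/2}\left(3+n\log_2\frac{64M}{h^3}\right)\right\rceil. \tag{2}
$$

*A number $L(\mathcal S)$ with $L(\mathcal S)\le\nu(\mathcal S)\le L(\mathcal S)+\xi$ can be computed in $O(Dn^3K+K\log(1/\xi))$ operations.*

## IV. Proposed Global Algorithm

The gap in Proposition 2 is small however wide the sets $\mathcal A_i$ and $\mathcal B_i$ are. We can therefore branch on these sets as in [1], but without backtracking.

### A. Proposed Algorithm

Set $J=3\lceil\log_2(26nM/\delta)\rceil$ and $\xi=\delta/(2nJ+2)$.

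**Lower Bound.** Every node is bounded by Proposition 2 with this $\xi$.

**Branching Rule.** A finite $\mathcal A_i$ is split into two parts whose sizes differ by at most one. An interval $\mathcal A_i$ is split at a point of its middle third, and $\mathcal B_i$ is split at its midpoint. A set is *small* if it is a singleton or an interval of length at most $\delta/(4n)$.

**Node Selection Rule.** Only the child with the smaller lower bound is kept.

We call the resulting method MR-BB (**M**oment **R**ecursion based **B**ranch-and-**B**ound).

> **Algorithm 1: MR-BB for Problem (CQP)**
>
> 1. Normalize the instance as in Section II and compute $L^0=L(\mathcal S)$.
> 2. For $i=1,\dots,n$:
>    - while $\mathcal A_i$ is not small, split it, bound both children, and keep one;
>    - do the same for $\mathcal B_i$;
>    - replace $\mathcal S_i$ by one of its corner points $\hat x_i$.
> 3. Return $\hat{\mathbf x}$ and $L^0$.

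### B. Global Convergence and Worst-Case Complexity

One split counts as one iteration. We call an instance *rational* if $\epsilon$, $\ell_i$, $u_i$, the entries of $\mathbf Q$ and $\mathbf c$, and $e^{\mathsf i\theta}$ for every listed phase or end point $\theta$ have rational real and imaginary parts. Our main result is the following theorem, proved in Appendix D.

**Theorem 2.** *For every instance of problem (CQP) and every $\epsilon>0$, MR-BB stops within $nJ$ iterations. In the normalized problem its output satisfies*

$$
L^0\le\nu^*\le F(\hat{\mathbf x})\le L^0+\delta,
$$

*so it yields an $\epsilon$-optimal solution. The total number of operations is*

$$
O\!\left(D\,n^{4.5}\,\delta^{-1/2}\log^{3.5}\frac{nM}{\delta}\right), \tag{3}
$$

*with an absolute implied constant. On a rational instance of bit length $N$, the algorithm can be run in $D\,\delta^{-1}\,\mathrm{poly}(N)$ bit operations.*

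We add two comments. First, (3) counts all the work, whereas each iteration counted in [1, Theorem 3] also solves two semidefinite programs. Second, the result has limits. The memory is proportional to $D$, and algebraic methods can be faster once $\delta$ falls below about $1/D$.

### C. High-Order PSK Constraints

A sum over roots of unity is also a sum of Fourier coefficients, and the second sum is short when $M$ is large. Combining this classical duality with our recursion gives the next theorem, proved in Appendix E.

**Theorem 3.** *Let $\ell_i=u_i$ and $\mathcal A_i=\{2\pi j/M:0\le j<M\}$ for all $i$. An $\epsilon$-optimal solution can be found deterministically in*

$$
M\left(C+\frac{C\log(1/\delta)}{M\sqrt\delta}\right)^{n}\mathrm{poly}(n/\delta)
$$

*operations. If enumeration is used whenever it is cheaper, the cost is at most $M\big(C'\delta^{-1/4}\log^{1/2}(1/\delta)\big)^n\mathrm{poly}(n/\delta)$ for every $M$. The constants $C$ and $C'$ are absolute.*

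For example, at $M=\lceil\delta^{-1/2}\rceil$ the base of the exponential is $O(\log(1/\delta))$. It is about $\delta^{-1/2}$ in [1], and at least $\delta^{-1/3}$ in the bound of [6]. Theorem 3 gives no gain for small orders such as QPSK.

## V. Comparison of MR-BB with ECSDR-BB

One may ask whether a sharper analysis of ECSDR-BB could give (3). It cannot. For unit moduli and arcs of length at most $\pi$, the relaxation (ECSDR) of [1] is

$$
\min\ \tfrac12\mathrm{Trace}(\mathbf Q\mathbf X)+\mathrm{Re}(\mathbf c^\dagger\mathbf x)\quad\text{s.t.}\quad X_{ii}=1,\ \ x_i\in\mathrm{conv}(\mathcal S_i),\ \ \mathbf X\succeq\mathbf x\mathbf x^\dagger .
$$

**Proposition 3.** *For every even $n\ge4$ there is an instance with unit moduli, interval argument sets, and $\Gamma=O(n^2)$ with the following property. For every $\epsilon\in(0,1)$, any branch-and-bound tree that splits the sets $\mathcal A_i$ into intervals and certifies $\epsilon$-optimality by (ECSDR) has at least $(\pi^2n^2\epsilon)^{-(n-2)/4}$ leaves.*

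The proof is in Appendix F. On the same instance, MR-BB needs $6^n\,\mathrm{poly}(n)\,\tilde O(\epsilon^{-1/2})$ operations.

## VI. Conclusions

We gave a deterministic global algorithm for problem (CQP) whose cost is a tolerance-free exponential factor times $\mathrm{poly}(n)\,\tilde O(\delta^{-1/2})$. In contrast, the exponent of the tolerance for ECSDR-BB must grow linearly with $n$. Our results are worst-case bounds, and we have not tested the algorithm numerically. We do not know whether a deterministic algorithm can combine the factor $D$ with a polylogarithmic dependence on $1/\delta$.

## Appendix A: Proof of Proposition 1

We use four kinds of functionals and drop the index $i$.

**Points.** The evaluation $\mathrm{ev}_{\mathbf p}(f)=f(\mathbf p)$ has weight $0$ and $V=\{0\}$. It satisfies $\mathrm{ev}_{\mathbf p}a=a(\mathbf p)\mathrm{ev}_{\mathbf p}$ and $\mathrm{ev}_{\mathbf p}E=\mathrm{ev}_{\mathbf p}\partial_{\mathbf p}$.

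**Radial segments.** For a real unit vector $\mathbf p$, let $\lambda(f)=\int_\ell^uf(r\mathbf p)\,dr$, with weight $1$ and $V=\mathbb C\mathbf p$. Then $\lambda a=0$ if $a(\mathbf p)=0$, and

$$
\lambda\partial_{\mathbf p}=\mathrm{ev}_{u\mathbf p}-\mathrm{ev}_{\ell\mathbf p},\qquad \lambda(E+1)=u\,\mathrm{ev}_{u\mathbf p}-\ell\,\mathrm{ev}_{\ell\mathbf p}.
$$

**Arcs and circles.** For an interval $\mathcal A$ and a radius $\rho\ge0$, define

$$
\sigma(f)=\int_{\mathcal A}f(\rho e^{\mathsf i\theta})\,d\theta,\qquad \psi=\sigma z\partial,\qquad \sigma_+=\sigma z,\qquad\sigma_-=\sigma\bar z .
$$

The functionals $\psi$ and $\sigma$ have weight $0$ and $V=\{0\}$. The functionals $\sigma_\pm$ have weight $1$ and $V=\mathbb C(1,\mp\mathsf i)$. Thus for $\sigma_+$ the derivative in (P1) is $\partial$ and the form in (P2) is $\bar z$. For $\sigma_-$ they are $\bar\partial$ and $z$.

Let $\Delta$ be evaluation at the final point of the arc minus evaluation at its initial point, so $\Delta=0$ for a full circle. Since $d/d\theta=\mathsf i(z\partial-\bar z\bar\partial)$ and $z\bar z=\rho^2$ on the arc,

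$$
\sigma\bar z\bar\partial=\psi+\mathsf i\Delta,\qquad \sigma z\bar z=\rho^2\sigma .
$$

The operator $\partial$ commutes with $\bar z$, and $\bar\partial$ commutes with $z$. Hence

$$
\begin{aligned}
\sigma z&=\sigma_+, & \sigma\bar z&=\sigma_-,\\
\sigma_+\partial&=\psi, & \sigma_+\bar z&=\rho^2\sigma,\\
\sigma_-\bar\partial&=\psi+\mathsf i\Delta, & \sigma_-z&=\rho^2\sigma,\\
\psi z&=\rho^2\sigma\bar\partial-\mathsf i\Delta z,\qquad & \psi\bar z&=\rho^2\sigma\partial .
\end{aligned}\tag{4}
$$

These relations give (P1) and (P2). By the product rule, $\sigma_+(z\partial+1)=\psi z$ and $\sigma_-(\bar z\bar\partial+1)=(\psi+\mathsf i\Delta)\bar z$. Together with (4), this yields

$$
\begin{aligned}
\psi E&=2\rho^2\sigma\partial\bar\partial-\mathsf i\Delta z\partial,\qquad & \sigma E&=2\psi+\mathsf i\Delta,\\
\sigma_+(E+1)&=2\rho^2\sigma\bar\partial-\mathsf i\Delta z, & \sigma_-(E+1)&=2\rho^2\sigma\partial+\mathsf i\Delta\bar z .
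\end{aligned}
$$

Here $\Delta z$ and $\Delta\bar z$ are combinations of point evaluations. So (P3) holds if the points are listed first and $\psi$ precedes $\sigma$.

**Regions.** For a disc, an annulus, or a sector, let $\alpha$ be the area integral, with weight $2$ and $V=\mathbb C^2$. Property (P2) is vacuous. By the divergence theorem, $\alpha\partial_{\mathbf v}$ is the boundary integral against $\mathbf v^{\mathsf T}\mathbf n$, where $\mathbf n$ is the outer normal. The normal is constant on a radial edge and proportional to $\mathbf y$ on an arc. Hence $\alpha\partial_{\mathbf v}$ is a combination of the functionals $\lambda$ and $\sigma_\pm$ of the boundary, which is (P1). Since $\mathbf y^{\mathsf T}\mathbf n=0$ on radial edges, the same theorem gives (P3):

$$
\alpha(E+2)=u^2\sigma^{\rm outer}-\ell^2\sigma^{\rm inner}.
$$

**The lists.** A finite $\mathcal A_i$ needs $M_i$ points, or $M_i$ segments and $2M_i$ end points. A circle needs $4$ functionals and an arc $4+2$. A disc needs $1+4$ and an annulus $1+8$. A sector needs its area, two arcs, two segments, and four corners, in total $1+8+2+4=15$. The functionals need not be independent, so sectors with $\ell=0$ are included. ∎

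## Appendix B: Proof of Theorem 1

Put $P_k=0$ for $k<0$. For a monomial $\mathbf y^\beta$ with $|\beta|\le2$, call $\Phi_{\mathbf s}(\mathbf y^\beta P_k)$ a *moment* of *order* $|\beta|$ and *level*

$$
\tau=2k+|\beta|+w(\mathbf s).
$$

We compute the moments by increasing level. Within a level we proceed by increasing order, and within an order by lexicographically increasing $\mathbf s$. Properties (P1)–(P3) apply to $\Phi_{\mathbf s}$ in each coordinate $i$ and change only $s_i$. We repeatedly use $\partial_{\mathbf v}P_k=(\partial_{\mathbf v}G)P_{k-1}$. It shows that each derivative lowers $2k+|\beta|$ by at least one.

**Order zero.** For $k=0$, $\Phi_{\mathbf s}(1)$ is a product of elementary integrals. Let $k\ge1$, and let $E_i$ be the operator $E$ in coordinate $i$. Since $\sum_iE_iG=2G-\mathbf b^{\mathsf T}\mathbf y-2g_0$,

$$
\sum_iE_iP_k=2kP_k-(\mathbf b^{\mathsf T}\mathbf y+2g_0)P_{k-1}.
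$$

Applying $\Phi_{\mathbf s}$ gives

$$
\big(2k+w(\mathbf s)\big)\Phi_{\mathbf s}(P_k)=\Phi_{\mathbf s}\big((\mathbf b^{\mathsf T}\mathbf y+2g_0)P_{k-1}\big)+\sum_i\Phi_{\mathbf s}\big((E_i+w_{s_i})P_k\big). \tag{5}
$$

The coefficient on the left is positive, and the first term on the right involves only lower levels. By (P3), the sum contains two kinds of terms:

- terms $\Phi_{\mathbf t}(P_k)$, where $\mathbf t$ precedes $\mathbf s$ and $w(\mathbf t)\le w(\mathbf s)$;
- first or second derivatives of $P_k$ under some $\Phi_{\mathbf t}$ with $w(\mathbf t)\le w(\mathbf s)$, which expand into moments of order at most two and lower level.

All of these are already known.

**Orders one and two.** Let $f=\mathbf y^\gamma P_k$ with $|\gamma|\le1$. We determine the vector $\Phi_{\mathbf s}(\mathbf yf)\in\mathbb C^{2n}$, whose entries have order $|\gamma|+1$ and level $\tau=2k+|\gamma|+1+w(\mathbf s)$.

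First let $a$ be a linear form in coordinate $i$ that vanishes on $V_{s_i}$. By (P2), $\Phi_{\mathbf s}(af)$ is a combination of:

- terms $\Phi_{\mathbf t}(f)$ with $w(\mathbf t)\le w(\mathbf s)+1$, which have lower order and level at most $\tau$;
- terms $\Phi_{\mathbf t}(\partial_{\mathbf v}f)$ with $w(\mathbf t)\le w(\mathbf s)$, which expand into moments of order at most $|\gamma|+1$ and level at most $\tau-2$.

Hence $\Phi_{\mathbf s}(af)$ is known.

Next let $\mathbf v\in V_{s_i}$. The product rule gives

$$
(\mathbf v^{\mathsf T}\mathbf H\mathbf y)f=\partial_{\mathbf v}(\mathbf y^\gamma P_{k+1})-(\partial_{\mathbf v}\mathbf y^\gamma)P_{k+1}-(\mathbf v^{\mathsf T}\mathbf b)f. \tag{6}
$$

Apply $\Phi_{\mathbf s}$. By (P1), the first term becomes a combination of $\Phi_{\mathbf t}(\mathbf y^\gamma P_{k+1})$ with $w(\mathbf t)\le w(\mathbf s)-1$. These have lower order and level at most $\tau$. The second term vanishes if $\gamma=0$, and otherwise has order zero and level $\tau$. The third has level $\tau-1$. Hence $\Phi_{\mathbf s}((\mathbf v^{\mathsf T}\mathbf H\mathbf y)f)$ is known.

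Letting $a$ and $\mathbf v$ run through bases, we obtain $2n$ linear equations for $\Phi_{\mathbf s}(\mathbf yf)$. A vector in the kernel of this system lies in $V_{\mathbf s}$ and is $\mathbf H$-orthogonal to $V_{\mathbf s}$, so it is zero by hypothesis. The system is therefore nonsingular. Its matrix depends only on $\mathbf s$ and is inverted once.

**Cost.** For one state and one level, (5) costs $O(n^3)$. There are at most $2n$ systems, and each takes $O(n^2)$ operations to set up and solve. Levels up to $2K+2n$ suffice, which gives $O(Dn^3K)$. ∎

The step for orders one and two has a consequence that we need in Appendix E.

**(R)** *Using only (P1), (P2), and nondegeneracy, the moments of order zero with $k\le K'$ determine those of order one with $k\le K'-1$ and those of order two with $k\le K'-2$, in $O(Dn^3K')$ operations.*

Indeed, that step uses only moments of lower order with index at most $k+1$, and moments of the same order with index $k-1$.

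## Appendix C: Proof of Proposition 2

**Perturbation.** Let

$$
G=2-F+\eta\sum_i\left[(\mathrm{Re}\,x_i)^2+2(\mathrm{Im}\,x_i)^2\right].
$$

The form $v_1^2+2v_2^2$ is nondegenerate on each subspace named in Proposition 1. So, for every state, the determinant of the Hessian of $G$ restricted to $V_{\mathbf s}$ is a nonzero polynomial $\sum_ja_j\eta^j$ of degree at most $2n$. Its coefficients can be found by interpolation in $O(n^4)$ operations. If $a_{j_0}$ is the lowest nonzero coefficient, its term dominates the sum of the others for

$$
0<\eta\le\frac{|a_{j_0}|}{2\sum_j|a_j|}.
$$

Take the minimum of these $D$ thresholds and $h/(2n)$, and choose $\eta$ below it and within a constant factor of it. Then Theorem 1 applies, and on $\mathcal S$,

$$
1\le2-F\le G\le2-F+h. \tag{7}
$$

Let $\mu$ be the product of the uniform probability measures on the $\mathcal S_i$. Since $K\ge n$, we obtain $\int G^k\,d\mu$ for all $k\le K$ in $O(Dn^3K)$ operations.

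**Mass near a minimizer.** Put $g=2-\nu(\mathcal S)\in[1,3]$ and fix a minimizer. In coordinate $i$, take a subinterval of $\mathcal B_i$ of relative length $h/2$ containing its modulus. Take a subinterval of $\mathcal A_i$ of relative length $h/(4\pi)$ containing its phase, or the phase alone if $\mathcal A_i$ is finite. Every point of the resulting set is within $h$ of that coordinate of the minimizer.

Modulus and phase are independent under $\mu$. The modulus is constant, uniform, or has density proportional to $r$, so its subinterval has probability at least $(h/2)^2$. The set therefore has probability at least

$$
(h/2)^2\min\{h/(4\pi),\,1/M\}\ge h^3/(64M).
$$

By (1) and (7),

$$
\mu\{G\ge g-h\}\ge p:=\big(h^3/(64M)\big)^n. \tag{8}
$$

**A threshold test.** Let $T_K$ be the Chebyshev polynomial of degree $K$, and for $t\in[1,3]$ let

$$
I(t)=\int T_K(2G/t-1)\,d\mu .
$$

The coefficients of $T_K(2x-1)=\sum_kb_kx^k$ satisfy $b_0=(-1)^K$ and $b_{k+1}/b_k=2(k^2-K^2)/((2k+1)(k+1))$. So $I(t)$ costs $O(K)$ operations once the moments are known.

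If $g\le t-h$, then $0\le G\le t$ on $\mathcal S$, and $I(t)\le1$.

If $g\ge t+2h$, then $G\ge t+h$ on the set in (8). We use $T_K(1+x)\ge\frac12(1+\sqrt{2x})^K$ for $x\ge0$, and $1+x\ge2^x$ on $[0,1]$. By (2), the integrand on that set is at least

$$
\tfrac12(1+\sqrt h)^K\ge\tfrac12\,2^{K\sqrt h}\ge4/p .
$$

It is at least $-1$ elsewhere, so $I(t)\ge3$. Consequently,

$$
I(t)>1\ \Rightarrow\ g>t-h,\qquad I(t)<3\ \Rightarrow\ g<t+2h. \tag{9}
$$

**Bisection.** Start from $[t_-,t_+]=[1,3]$. At the midpoint $t$, set $t_-=t$ if $I(t)>2$, and $t_+=t$ otherwise. By (9), $t_--h\le g\le t_++2h$ holds throughout. After $O(\log(1/h))$ steps, $t_+-t_-\le h$. Then $L(\mathcal S)=2-t_+-2h$ satisfies $L(\mathcal S)\le\nu(\mathcal S)\le L(\mathcal S)+4h$. ∎

## Appendix D: Proof of Theorem 2

**Iterations.** The set $\mathcal A_i$ becomes small after at most $\lceil\log_{3/2}(8\pi n/\delta)\rceil$ splits if it is an interval, and $\lceil\log_2M\rceil$ splits if it is finite. The set $\mathcal B_i$ needs at most $\lceil\log_2(4n/\delta)\rceil$ splits. The total is at most $J$ per coordinate.

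**Accuracy.** If a node $\mathcal S'$ has children $\mathcal S'_\pm$, the kept child has optimal value at most

$$
\min_\pm L(\mathcal S'_\pm)+\xi\le\nu(\mathcal S')+\xi .
$$

When $\mathcal A_i$ and $\mathcal B_i$ are small, $\mathcal S_i$ has diameter at most $\delta/(2n)$. By (1), fixing $x_i$ raises the optimal value by at most this amount. Therefore

$$
F(\hat{\mathbf x})\le\nu^*+nJ\xi+\delta/2\le L^0+(nJ+1)\xi+\delta/2=L^0+\delta .
$$

**Operations.** Splitting multiplies $d_i$ by at most $3$ relative to its initial value, and a fixed coordinate has one functional. A node met while processing coordinate $i$ thus has at most $3\prod_{j\ge i}d_j$ states. Only coordinates with $d_i\ge2$ are split, so these numbers sum to at most $6D$.

Let $\Lambda=\log(nM/\delta)$. Then $J=O(\Lambda)$, $\log(1/\xi)=O(\Lambda)$, and (2) gives $K=O(n^{1.5}\delta^{-1/2}\Lambda^{1.5})$. By Proposition 2, the total cost is $O(JDn^3K+nJK\Lambda)$, which implies (3).

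**Bit complexity.** Replace $\Gamma$ by a rational upper bound within a factor of two. Split arcs at rational points of the unit circle with $O(\log(n/\delta))$ bits; the rational parametrization of the circle provides such a point in every middle third that occurs. Choose $\eta$ as a power of two. Then $\eta$ and all coefficients of the recursion, including the inverses of the $2n\times2n$ matrices, are Gaussian rationals of length $\mathrm{poly}(N)$. The only irrational data are the angles $\sigma(1)$ and the areas, which enter only the initial values $\Phi_{\mathbf s}(1)$. They can be evaluated to $B$ bits in $\tilde O(B)\,\mathrm{poly}(N)$ time [18].

Run the recursion in fixed-point arithmetic with $B$ fractional bits. Each new moment is a linear combination of earlier ones, with coefficients of total modulus at most $2^{\mathrm{poly}(N)}$. There are $O(K)$ levels. Within a level, each dependency lowers either the order or $\sum_is_i\le\sum_id_i=O(N)$. So every chain of dependencies has length $O(KN)$. It follows that all moments have modulus at most $2^{K\mathrm{poly}(N)}$ and error at most $2^{K\mathrm{poly}(N)-B}$.

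The total mass by which we divide to obtain $\mu$ is at least $2^{-\mathrm{poly}(N)}$, and $|b_k|\,k!\le2^{O(K\log K)}$. Hence some $B=K\,\mathrm{poly}(N)$ gives $I(t)$, evaluated by Horner's rule, with error less than $1$. By (9), comparing the computed value with $2$ preserves the invariant of the bisection. Finally, $K=\delta^{-1/2}\mathrm{poly}(N)$, and there are $DK\,\mathrm{poly}(N)$ operations of bit cost $\tilde O(B)$ each. ∎

## Appendix E: Proof of Theorem 3

Let $h=\delta/4$, and choose $G$ as in Appendix C for the lists of $n$ full circles. Let $\mu$ be uniform on the PSK vectors. At least a fraction $h/(2\pi)$ of the symbols lie within $h$ of any given symbol. Hence (8) and (9) hold with $M$ replaced by $1$ in both $p$ and (2). This gives $K=O(n\delta^{-1/2}\log(1/\delta))$.

**Fourier expansion.** On the torus, $P_k$ with $k\le K$ has only frequencies $\mathbf m$ with $\|\mathbf m\|_1\le2K$. Thus

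$$
\int P_k\,d\mu=\sum_{\mathbf m\in M\mathbb Z^n,\ \|\mathbf m\|_1\le2K}\frac1{(2\pi)^n}\int_{[0,2\pi]^n} e^{\mathsf i\mathbf m^{\mathsf T}\boldsymbol\theta}P_k\,d\boldsymbol\theta. \tag{10}
$$

The number of terms is at most $2^n\binom{n+\lfloor2K/M\rfloor}{n}\le\big(2e(1+2K/(nM))\big)^n$.

**One Fourier coefficient.** For $m\in\mathbb Z$, let $\sigma^m(f)=\int_0^{2\pi}e^{\mathsf im\theta}f(e^{\mathsf i\theta})\,d\theta$, and define $\psi^m$ and $\sigma^m_\pm$ from it as in Appendix A. Integration by parts shows that (4) holds with $\rho=1$ and $\Delta=-\mathsf im\sigma^m$. This list therefore satisfies (P1) and (P2) with the same weights and subspaces, and (R) applies. Moreover,

$$
\sigma^{m\pm1}=\sigma^m_\pm,\qquad\sigma_+^{m\pm1}=\sigma^m_\pm z,\qquad\sigma_-^{m\pm1}=\sigma^m_\pm\bar z,\qquad\psi^{m\pm1}=\sigma^m_\pm z\partial .
$$

Hence, when one entry of $\mathbf m$ changes by $\pm1$, the new moments of order zero are combinations of old moments of order at most two. By (R), the available range of $k$ shrinks by at most two.

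Start at $\mathbf m=\mathbf 0$ with $k\le5K$, using Theorem 1. At most $2K$ such steps reach any $\mathbf m$ in (10) and leave all $k\le K$ available. This costs $O(4^nn^3K^2)$ operations per $\mathbf m$.

The same procedure works when some coordinates are fixed. A fixed coordinate uses a one-point list, whose subspace $\{0\}$ already occurs in the circle list, so the same $G$ remains admissible.

**Finding a solution.** Run the bisection of Appendix C. If $t_-=1$, every feasible point has $G\ge t_-$. Otherwise $I(t_-)>2$. In that case fix the coordinates in turn, each time choosing a symbol for which the conditional average of $T_K(2G/t_--1)$ still exceeds $2$. The final point has $G>t_-$. In both cases, (7) gives

$$
F(\hat{\mathbf x})\le2-t_-+h\le L(\mathcal S)+4h\le\nu^*+\delta .
$$

This takes at most $nM+1$ moment computations, each costing $\big(8e+16eK/(nM)\big)^n\mathrm{poly}(n/\delta)$ operations, which proves the first bound. Enumeration costs $O(n^2M^n)$, so the second bound follows from $\min\{M,\,a+b/M\}\le a+\sqrt b$. ∎

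## Appendix F: Proof of Proposition 3

Let $n=2m$, $a=1/(4m)$, and $\mathcal A_i=[-a,a]$ for all $i$. With $q_j=x_j-x_{m+j}$, consider the Hermitian form

$$
F(\mathbf x)=\sum_{j=1}^m|q_j|^2+4\sum_{j<k}\mathrm{Im}(\bar q_jq_k).
$$

At a feasible point, $q_j=\mathsf it_je^{\mathsf i\phi_j}$ with $t_j$ real and $|\phi_j|\le a$. Therefore

$$
F\ge\sum_jt_j^2-8a\sum_{j<k}|t_jt_k|\ge\big(1-4a(m-1)\big)\sum_jt_j^2\ge0 .
$$

So $\nu^*=0$, and it is attained on the diagonal $\{x_j=x_{m+j}\text{ for all }j\}$, which we identify with $[-a,a]^m$. Every upper bound is nonnegative, so every leaf of a certifying tree has relaxation value at least $-\epsilon$.

Let $\omega=\arcsin\sqrt\epsilon$. A leaf that meets the diagonal meets it in a box. Suppose that two sides $j<k$ of this box have length at least $2\omega$. For $l\in\{j,k\}$, let $x_l=x_{m+l}$ be the midpoint of the chord of a subarc of length $2\omega$ in side $l$, so that $|x_l|^2=1-\epsilon$. For the other $l$, let $x_l=x_{m+l}$ be any point of the arc given by side $l$. Define $\boldsymbol\zeta$ by

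$$
\zeta_j=-\zeta_{m+j}=\sqrt\epsilon,\qquad\zeta_k=-\zeta_{m+k}=-\mathsf i\sqrt\epsilon,
$$

with all other entries zero. Then $\mathbf X=\mathbf x\mathbf x^\dagger+\boldsymbol\zeta\boldsymbol\zeta^\dagger$ and $\mathbf x$ are feasible for (ECSDR) at this leaf. Their objective value is $F(\mathbf x)+F(\boldsymbol\zeta)=8\epsilon-16\epsilon<-\epsilon$, a contradiction.

Each leaf thus covers a part of the diagonal of volume at most $2a(2\omega)^{m-1}$. Since $\omega\le\pi\sqrt\epsilon/2$, the number of leaves is at least $(a/\omega)^{m-1}\ge(\pi^2n^2\epsilon)^{-(n-2)/4}$. ∎
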